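# A Short Proof of NP-Hardness of Linear Multiplicative Programming and Related Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matsui proved that it is NP-hard to minimize the product of two positive variables under linear constraints, and that two related fractional programs are NP-hard as well. We derive all three results directly from SATISFIABILITY by one algebraic identity. The constructed feasible region is a nonempty polytope on which the product is at least 1, and the value 1 is attained exactly when the formula is satisfiable.

**Key words:** NP-hardness, linear multiplicative programming, sum of ratios, satisfiability, Klee–Minty cube.

## 1. Introduction

This note concerns three problems:

$$
\begin{array}{lll}
\text{(P1)} & \text{(P2)} & \text{(P3)}\\
\text{minimize } x_1x_2\qquad & \text{minimize } x_1-1/x_2\qquad & \text{maximize } 1/x_1+1/x_2\\
\text{subject to } A\boldsymbol x\le \boldsymbol b,\qquad & \text{subject to } A\boldsymbol x\le \boldsymbol b,\qquad & \text{subject to } A\boldsymbol x\le \boldsymbol b.
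\end{array}
$$

The data $A,\boldsymbol b$ are rational, and $x_1$ and $x_2$ are required to be positive throughout the feasible region. Matsui [7] proved that each problem is NP-hard, which settled a question of Pardalos and Vavasis [10] about P1. Our aim is a simpler proof of these results.

The proof in [7] first revisits the problem

$$\text{(P4)}\qquad \text{minimize } x_1-x_2^2\quad\text{subject to } A\boldsymbol x\le\boldsymbol b,$$

shown to be NP-hard in [10]. It linearizes a square with $n^2$ extra variables and estimates the error. It then bounds the vertices by Cramer's rule, and chooses powers of $n^{n^4}$ as weights so that the error can be detected. Further estimates lead from P4 to P1. This construction is still the one used in recent work [1]. Chen and Xia [3], who study one negative square over a simplex or a box, have a shorter linearization based on prefix sums and powers of 4. They bound its error from below by a multiple of the distance to the 0–1 vectors. We replace these error estimates by an identity, and reach P1 without passing through P4.

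The ingredients have earlier sources. For $z_1=1$, system (1) below is a Klee–Minty cube [6] written in slack variables. Gärtner et al. [5] showed that all vertices of such a cube can survive a projection to the plane. The triangular matrix in (1), with ones on the diagonal and twos below it, is the one in Murty's exponential examples [8, 9]. Its symmetric part has rank one, a property that von Stengel [11] used, for a rescaled matrix, to build rank-1 games with exponentially many equilibria. Normalizing a homogeneous system by one linear equation is the device of Charnes and Cooper [2]. What we add is to impose the clauses on the slack variables and to normalize the term that is squared, so that satisfiability can be read off from a product.

## 2. Preliminaries

We start with linear constraints that relate a product to a square. The variables are $z_1,z_2$ and $u_i,v_i$ for $i=1,\dots,n$:

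$$
\begin{aligned}
&u_i+v_i+2\sum_{j<i}u_j=3^i z_1,\qquad u_i\ge0,\quad v_i\ge 0\qquad(i=1,\dots,n),\\
&z_2=\sum_{i=1}^n 3^iu_i.
\end{aligned}\tag{1}
$$

**THEOREM 2.1.** *Every solution of (1) satisfies*

$$z_1z_2=\Big(\sum_{i=1}^n u_i\Big)^2+\sum_{i=1}^n u_iv_i.$$

*Proof.* Multiply the $i$-th equation by $u_i$ and sum over $i$. The right-hand sides add up to $z_1z_2$. The left-hand sides add up to $\sum_i u_iv_i+\sum_i u_i^2+2\sum_{j<i}u_iu_j$. ∎

Thus the product equals the square exactly when each pair $u_i,v_i$ contains a zero. We use the choice of that zero as a truth value. The only result we take from the literature is the NP-completeness of the following problem.

**SATISFIABILITY** [4]

INSTANCE: A family $F$ of clauses, each a nonempty set of literals over Boolean variables $X_1,\dots,X_n$.

QUESTION: Does some truth assignment make at least one literal of every clause true?

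We may assume that some clause $C_0$ has no negated variable, since otherwise setting every variable to false satisfies $F$. Associate $u_i$ with the literal $X_i$, and $v_i$ with the literal $\neg X_i$. Let $\Omega(F)$ be the set of solutions of (1) that also satisfy

$$\sum_{i:\,X_i\in C}u_i+\sum_{i:\,\neg X_i\in C}v_i\ \ge\ z_1\qquad(\text{for all } C\in F),\tag{2}$$

$$\sum_{i=1}^n u_i=1.\tag{3}$$

**THEOREM 2.2.** *Every point of $\Omega(F)$ satisfies $z_1>0$, $z_2>0$ and $z_1z_2\ge1$. Some point of $\Omega(F)$ satisfies $z_1z_2=1$ if and only if $F$ is satisfiable.*

*Proof.* By Theorem 2.1 and (3), on $\Omega(F)$ we have

$$z_1z_2=1+\sum_{i=1}^n u_iv_i\ \ge\ 1.\tag{4}$$

Since $z_2\ge0$ by (1), both factors are positive.

Suppose that $z_1z_2=1$ at some point of $\Omega(F)$. Then $u_iv_i=0$ for all $i$. Set $X_i$ to true if $u_i>0$, and to false otherwise. Every literal whose associated variable is positive is now true. By (2) and $z_1>0$, every clause contains such a literal.

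Conversely, take a satisfying assignment and put $z_1=1$. For $i=1,\dots,n$ in turn, let

$$r_i=3^i-2\sum_{j<i}u_j,$$

and set $(u_i,v_i)=(r_i,0)$ if $X_i$ is true, and $(u_i,v_i)=(0,r_i)$ if it is false. By induction, $0\le u_j\le 3^j$ for $j<i$, and therefore

$$3^i\ \ge\ r_i\ \ge\ 3^i-2(3+3^2+\dots+3^{i-1})=3.$$

With $z_2=\sum_i3^iu_i$, system (1) holds. So does (2), because the variable of each true literal is at least 3. In particular, the clause $C_0$ gives $\sum_i u_i>0$. As (1) and (2) are homogeneous, dividing all variables by $\sum_i u_i$ yields a point of $\Omega(F)$. At this point $u_iv_i=0$ for all $i$, so $z_1z_2=1$ by (4). ∎

The set $\Omega(F)$ is always a nonempty polytope. It is bounded because (2) for $C_0$ and (3) give $z_1\le1$, and then (1) bounds all the other variables. To find a point in it, take $u_i=v_i=r_i/2$ at every step of the construction above. Again $r_i\ge 3$, so (1) and (2) hold, and we divide by $\sum_iu_i$ as before. In particular, all optimal values in the next section are attained.

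## 3. Main Results

For Problem P1, the instance is

$$(\mathrm{P1}(F))\qquad\text{minimize } z_1z_2\quad\text{subject to (1), (2), (3)}.$$

**THEOREM 3.1.** *Problem P1 is NP-hard, even when the feasible region is a nonempty polytope.*

*Proof.* The instance has $2n+2$ variables and $3n+|F|+2$ constraints, with integer coefficients of absolute value at most $3^n$. It can therefore be written in the form $A\boldsymbol x\le\boldsymbol b$ in polynomial time. By Theorem 2.2, both factors are positive on the feasible region, and the optimal value is at most 1 if and only if $F$ is satisfiable. ∎

The other two problems follow by the same elementary transformations as in [7]. For P2 we only change the objective:

$$(\mathrm{P2}(F))\qquad\text{minimize } z_1-1/z_2\quad\text{subject to (1), (2), (3)}.$$

**THEOREM 3.2.** *Problem P2 is NP-hard, even when the feasible region is a nonempty polytope.*

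*Proof.* The objective equals $(z_1z_2-1)/z_2$. By Theorem 2.2, its minimum is at most 0 if and only if $F$ is satisfiable. ∎

For P3 we shift both variables by one:

$$(\mathrm{P3}(F))\qquad\text{maximize } 1/z_3+1/z_4\quad\text{subject to (1), (2), (3)},\quad z_3=z_1+1,\quad z_4=z_2+1.$$

**THEOREM 3.3.** *Problem P3 is NP-hard, even when the feasible region is a nonempty polytope.*

*Proof.* The variables $z_3,z_4$ are positive on the feasible region, and

$$\frac1{z_3}+\frac1{z_4}=1-\frac{z_1z_2-1}{z_3z_4}.$$

By Theorem 2.2, the maximum is at least 1 if and only if $F$ is satisfiable. ∎

We close with two remarks. First, the powers of 3 can be removed from the input by the usual chains of equations. Introduce variables with

$$t_0=z_1,\qquad t_i=3t_{i-1},\qquad h_{n+1}=0,\qquad h_i=3(u_i+h_{i+1})\qquad(i=1,\dots,n).$$

In (1), write $t_i$ for $3^iz_1$ and $h_1$ for $\sum_i3^iu_i$. Theorems 3.1–3.3 then hold with all entries of $A$ and $\boldsymbol b$ in $\{0,\pm1,\pm2,\pm3\}$ and with thresholds 1, 0 and 1, respectively.

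Second, the same identity recovers the theorem of Pardalos and Vavasis on P4. Replace (3) by $z_1=1$. Then $z_2-(\sum_iu_i)^2=\sum_iu_iv_i$. The proof of Theorem 2.2, without the final division, shows that the minimum of this function is 0 if and only if $F$ is satisfiable.
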